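# Optimal Inexact Dinkelbach Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated Dinkelbach methods reach convergence orders above two with one parametric subproblem per iteration, provided that each subproblem is solved exactly. We determine how much of this gain survives approximate solves. If each subproblem is solved to within the $\theta$-th power of its residual, the best order of any deterministic method is an explicit piecewise algebraic function $p(\theta)$, attained by a globally convergent algorithm. It satisfies $p(2)=2$, $p(3)=1+\sqrt2$, $p(6)=1+\sqrt3$ and $3-p(\theta)=\Theta(3^{-\theta/4})$. We then let the method choose its tolerances and charge $1+\log^\beta(1/\delta)$ for a solve with tolerance $\delta$. For $\beta\ge1$, the least worst-case work for accuracy $\varepsilon$ is asymptotic to $\log^\beta(1/\varepsilon)/(1-2^{-\beta})$, and classical Dinkelbach steps attain it. Acceleration lowers the leading term of the work if and only if $\beta<1$.

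## 1 Introduction

Let $f_1,f_2$ be continuous on a nonempty compact set $\mathcal F$, with $0<m\le f_2\le M$. We study the fractional program

$$\alpha^*=\min_{x\in\mathcal F}\frac{f_1(x)}{f_2(x)}.\tag{FP}$$

The parametric approach of Dinkelbach [7] works with the function

$$g(\alpha)=\max_{x\in\mathcal F}\{\alpha f_2(x)-f_1(x)\}.$$

We use two standard facts about it [7, 9].

- The function $g$ is convex, and all its slopes lie in $[m,M]$.
- Its only zero is $\alpha^*$, so $m|\alpha-\alpha^*|\le|g(\alpha)|\le M|\alpha-\alpha^*|$.

Evaluating $g$ is itself an optimization problem, and an iterative solver only approximates its solution. Accelerated methods extract curvature from earlier evaluations, so they also inherit the errors of those evaluations. This raises the question that we answer: *how accurately must the subproblems be solved for acceleration to be possible, and does the saving in iterations pay for that accuracy?*

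### 1.1 Preliminaries

**Inexact calls.** A *call* at $\alpha$ returns a point $x\in\mathcal F$. Its *residual*, *slope* and *ratio* are

$$y=\alpha f_2(x)-f_1(x),\qquad s=f_2(x),\qquad u=\frac{f_1(x)}{f_2(x)}=\alpha-\frac ys\ge\alpha^*.$$

Its *gap* is $g(\alpha)-y\ge0$. Feasibility of $x$ gives

$$y+s(t-\alpha)\le g(t)\qquad(t\in\mathbb R).\tag{1}$$

For $\theta>1$, the *forcing rule with exponent $\theta$* is

$$g(\alpha)-y\le\min\{|y|/2,\ |y|^\theta\}.\tag{2}$$

A solver that maintains a duality gap can test this rule. It implies that $y$ and $g(\alpha)$ have the same sign and that $|y|/2\le|g(\alpha)|\le3|y|/2$.

A *method* is any deterministic procedure that chooses each parameter $\alpha_k$ from the points returned so far. It may know $f_1$ and $f_2$, but it learns about $\mathcal F$ only through calls. Its memory and arithmetic are unrestricted.

**Assumption 1 (of order $N\ge2$).** The function $g$ is of class $C^N$ on $[\alpha^*-\Delta_0,\alpha^*+\Delta_0]$, and its derivatives up to order $N$ are bounded there by $L$.

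Constants in our upper bounds depend only on $m,M,\Delta_0,L$, the fixed parameters of the statement, and a bound on $|\alpha_1-\alpha^*|$. They do not depend on the solver's answers. The symbol $C$ may change from line to line.

**Notation.** Let $w=(w_0,w_1,\dots)$ be a finite nonnegative vector with sum $|w|>1$. Write $r^w=\prod_ir_i^{w_i}$, and let $\rho(w)>1$ be the unique positive solution of

$$p=\sum_iw_ip^{-i}.$$

Thus $0<q\le\rho(w)$ holds exactly when $0<q\le\sum_iw_iq^{-i}$, and $\rho$ is increasing in each entry. The number $\rho(w)$ is the order associated with the recursion $e_{k+1}=\prod_ie_{k-i}^{w_i}$.

The following standard estimate says that a call gives the slope to half as many digits as the value.

**Lemma 1.1.** Under Assumption 1 there are $\eta>0$ and $K\ge1$ such that every call with $|\alpha-\alpha^*|\le\eta$ and gap $\delta\le\eta$ satisfies

$$|s-g'(\alpha)|\le K\sqrt\delta,\qquad 0\le u-\alpha^*\le K\left(\delta+|\alpha-\alpha^*|^2\right).$$

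*Proof.* If $\delta=0$, then $s=g'(\alpha)$ by (1). Otherwise, (1) at $t=\alpha\pm\sqrt\delta$ and Taylor's formula give $|s-g'(\alpha)|\le(1+L/2)\sqrt\delta$. With $e=\alpha-\alpha^*$,

$$s(u-\alpha^*)=se-y=\delta+\big(g'(\alpha)e-g(\alpha)\big)+\big(s-g'(\alpha)\big)e\le\delta+\tfrac L2e^2+C\sqrt\delta\,|e|.$$

Divide by $s\ge m$. ∎

### 1.2 Overview of accelerated Dinkelbach methods

The classical update $\alpha_{k+1}=u_k$ is Newton's method for $g$ and has order two on smooth instances. Dadush et al. [5] added a look-ahead step to improve its combinatorial complexity. Chen, Zheng and Xia [4] obtained global convergence with average order at least $\sqrt5$. They safeguard the following step of Fernández-Torres [8], whose local order is $1+\sqrt2$:

$$\boxed{\alpha_{k+1}=\alpha_k-\frac{y_k(y_k-y_{k-1})(\alpha_k-\alpha_{k-1})}{y_k(y_k-y_{k-1})-y_{k-1}s_k(\alpha_k-\alpha_{k-1})}.}\tag{3}$$

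This step keeps the previous value but discards the previous slope.

Wang, Chen and Xia [11] use both slopes, which gives order $1+\sqrt3$. They prove that $1+\sqrt{\varsigma-1}$ is the minimax order under Hölder smoothness $\varsigma\in(2,4]$. Inverse Hermite interpolation at more points has orders approaching three [10], and Brent, Winograd and Wolfe [3] showed that three cannot be exceeded. All these results assume exact values and slopes.

### 1.3 Overview of inexact root finding

Forcing rules that tie the inner accuracy to the outer residual go back to Dembo, Eisenstat and Steihaug [6], whose theory covers orders up to two. Aravkin et al. [1] prove global linear convergence of Newton's method when it receives affine minorants of fixed relative accuracy, as in (1).

Brent [2] compares root finders when the cost of an evaluation is a power of its precision. For methods that use function values only, he leaves the best asymptotic constant open. We adopt his cost model. Our oracle differs from his because each call also supplies a slope.

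We know of no earlier determination of the optimal order or the optimal work constant for inexact parametric subproblems.

### 1.4 Our contributions

First, we find the optimal order $p(\theta)$ under rule (2) for every $\theta>1$. It is defined in (4) and (5) below.

- A globally convergent method has error at most $\exp(-c\,p(\theta)^k)$ (Theorem 2.3).
- Every method has error at least $\exp(-C\,p(\theta)^k)$, for all $k$, on a single instance whose parametric function is a polynomial near the root (Theorem 3.3).
- Order above two is possible exactly when $\theta>2$, and order $1+\sqrt3$ requires $\theta\ge6$. With a suitable safeguard, step (3) is optimal for $2<\theta\le3$, so discarding the old slope loses nothing there.

Second, we allow arbitrary adaptive tolerances and count total work.

- In the worst case, the $j$ most accurate calls of any method need essentially as many digits in total as the last $j$ Dinkelbach steps with precision doubling (Theorem 4.2).
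- Classical steps are therefore work-optimal when a call costs a power $\beta\ge1$ of its precision. Accelerating only the early iterations keeps this optimality and reduces the number of calls (Corollary 4.3 and Theorem 4.4).
- For every $\beta<1$, acceleration strictly improves the leading constant (Theorem 4.5).

### 1.5 Organization

Section 2 constructs and analyzes the algorithm. Section 3 proves that its order is optimal. Section 4 treats total work, and Section 5 closes with two open problems.

## 2 Inexact accelerated Dinkelbach method

### 2.1 Motivation

Under (2), a call with residual $y$ gives a value with error $|y|^\theta$ and a slope with error $O(|y|^{\theta/2})$. As the iteration proceeds, old slopes become too inaccurate to use sooner than old values do. We should therefore keep slopes for a short time and values for longer.

Two families of exponent vectors describe the resulting errors. For an integer $j$ with $0\le2j\le\theta$, put

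$$V_j=(\underbrace{2,\dots,2}_{j},\underbrace{1,\dots,1}_{\lfloor\theta\rfloor-2j},\ \theta-\lfloor\theta\rfloor),\qquad S_j=(\underbrace{2,\dots,2}_{j},\ \max\{0,\,1+\tfrac\theta2-2j\}).$$

The vector $V_j$ describes the effect of value errors when $j$ slopes are used. The vector $S_j$ describes the effect of the error in a slope that is $j$ iterations old. Let $v_j=\rho(V_j)$ and $\sigma_j=\rho(S_j)$. Define

$$p(\theta)=\theta\qquad(1<\theta\le2),\tag{4}$$

$$\boxed{p(\theta)=\min\big\{v_{a+1},\ \max\{v_a,\sigma_a\}\big\},\qquad a=\lceil\theta/4\rceil-1\qquad(\theta>2).}\tag{5}$$

For $\theta>2$, the number of slopes that we keep is

$$A=a+1\ \text{ if }\sigma_a\ge v_a,\qquad A=a\ \text{ otherwise}.$$

**Lemma 2.1.** Let $\theta>2$.

(a) We have $2(a+1)\le\theta$ and $\sigma_{a+1}\le v_{a+1}$.

(b) We have $A\ge1$ and $\min\{v_A,\sigma_{A-1}\}\ge p(\theta)$.

(c) As $\theta\to\infty$, $3-p(\theta)=\Theta(3^{-\theta/4})$.

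*Proof.* Note that $4a<\theta\le4a+4$.

(a) The first inequality follows from $\theta>2$ if $a=0$, and from $\theta>4a$ otherwise. The last entry of $S_{a+1}$ is at most $\min\{1,\theta-2a-2\}$, which is the corresponding entry of $V_{a+1}$. Hence $S_{a+1}\le V_{a+1}$ entrywise.

(b) If $\sigma_a\ge v_a$, the claim is immediate. Otherwise $a\ge1$, because $v_0<2<\sigma_0$. The last entry of $S_{a-1}$ exceeds $3$, and $\rho(2,\dots,2,3)=3$. Thus $\sigma_{a-1}>3>v_a\ge p(\theta)$.

(c) Let $q_j=\rho(2,\dots,2)$, with $j\ge1$ entries. Since $\sum_{i\ge0}q^{-i}\le2$ for $q\ge2$, we have $q_a\le p(\theta)\le v_{a+1}\le q_{a+2}$. Summing the geometric series gives $3-q_j=2q_j^{-j}\le2^{1-j}$. Therefore $(3/q_j)^j$ is bounded, and $3-q_j=\Theta(3^{-j})$. ∎

### 2.2 The algorithm

For $\theta>2$, set $R=\lceil\theta\rceil-A$, so that $R\ge A$. When the last $R$ residuals are distinct, let $P_k$ be the polynomial of degree less than $\lceil\theta\rceil$ with

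$$P_k(y_{k-i})=\alpha_{k-i}\quad(0\le i<R),\qquad P_k'(y_{k-i})=1/s_{k-i}\quad(0\le i<A).\tag{6}$$

This is classical inverse Hermite interpolation [10]. The new element is the choice of $A$ and $R$. For $\theta\le2$, set $R=1$. Our fallback step is the smallest observed ratio, as in the safeguards of [4, 11].

> **Algorithm 2.1.** Given $\alpha_1\in\mathbb R$ and $\theta>1$, repeat for $k=1,2,\dots$
>
> 1. Make a call at $\alpha_k$ that obeys (2). If $y_k=0$, stop.
> 2. Set $U_k=\min_{j\le k}u_j$. Call $k$ a *record* if $|y_k|\le|y_j|/2$ for all $j<k$.
> 3. If $\theta>2$, $k\ge R$, and $k-R+1,\dots,k$ are all records, set $\alpha_{k+1}=P_k(0)$. Otherwise set $\alpha_{k+1}=U_k$.

### 2.3 Global convergence and convergence rate

The analysis has two parts.

- Lemma 2.2 bounds the error of one interpolation step.
- Theorem 2.3 shows that its hypotheses hold after boundedly many iterations, and derives the order.

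**Lemma 2.2.** Let $\theta>2$ and $\Lambda>0$, and let Assumption 1 hold with $N=\lceil\theta\rceil$. There are $\eta',C>0$ with the following property. Put $r_i=|y_{k-i}|$ for $0\le i<R$. Suppose that $0<r_i\le\eta'$, that $r_i\le r_{i+1}/2$ for $i<R-1$, and that call $k-i$ has gap at most $\Lambda r_i^\theta$. Then

$$|P_k(0)-\alpha^*|\le C\max\{r^{V_A},r^{S_{A-1}}\}\le Cr_0^2.$$

*Proof.* Write $z_i=y_{k-i}$. Let $\nu_i=2$ for $i<A$ and $\nu_i=1$ for $A\le i<R$. The vector $V_A$ has sum $\theta$, satisfies $V_A\le\nu$, and agrees with $\nu$ in its first $R-1$ entries.

The inverse $\varphi=g^{-1}$ is $C^N$ near zero, and $\varphi(0)=\alpha^*$. For small $\eta'$, the gap bound and Lemma 1.1 give

$$|\alpha_{k-i}-\varphi(z_i)|\le Cr_i^\theta,\qquad|1/s_{k-i}-\varphi'(z_i)|\le Cr_i^{\theta/2}.\tag{7}$$

With exact data for $\varphi$ at the nodes $z_i$, the Hermite remainder at zero would be at most $Cr^\nu\le Cr^{V_A}$. It remains to propagate the errors (7).

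Put

$$\Pi_i(z)=\prod_{j\ne i}\left(\frac{z-z_j}{z_i-z_j}\right)^{\nu_j}.$$

Since $|z_i-z_j|\ge\max\{r_i,r_j\}/2$ for $i\ne j$,

$$|\Pi_i(0)|\le2^N\prod_{j<i}(r_j/r_i)^{\nu_j},\qquad|\Pi_i'(z_i)|\le2N/r_i.$$

At a simple node the basis polynomial is $\Pi_i$. At a double node the value and slope basis polynomials are $\Pi_i(z)\big(1-\Pi_i'(z_i)(z-z_i)\big)$ and $\Pi_i(z)(z-z_i)$.

The value error at node $i$ therefore contributes at most

$$C\,r_i^{\,\theta-\sum_{j<i}\nu_j}\prod_{j<i}r_j^{\nu_j}\le Cr^{V_A}.$$

Here we used that the exponent of $r_i$ equals $\sum_{j\ge i}(V_A)_j$ and that $r_i\le r_j$ for $j\ge i$.

The slope error at node $i<A$ contributes at most

$$C\,r_i^{1+\theta/2-2i}\prod_{j<i}r_j^2=Cr^{S_i}\le Cr^{S_{A-1}}.$$

Indeed, $1+\theta/2-2i>0$ for $i\le A-1\le a$, and passing from $S_i$ to $S_{A-1}$ only moves exponent weight to larger residuals. Finally, both $V_A$ and $S_{A-1}$ begin with an entry that is at least $2$. ∎

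**Theorem 2.3.** Let $\theta>1$, and let Assumption 1 hold with $N=\lceil\theta\rceil$. For every $\alpha_1$ there are $c>0$ and $k_0$ such that, for all answers obeying (2), the iterates of Algorithm 2.1 satisfy

$$\max\{|y_k|,\ |\alpha_k-\alpha^*|,\ U_k-\alpha^*\}\le\exp\big(-c\,p(\theta)^k\big)\qquad(k\ge k_0).$$

If the algorithm stops, the last returned point solves (FP).

*Proof.* If $y_k=0$, then (2) gives $u_k=\alpha_k=\alpha^*$. We may thus restrict attention to nonzero residuals. Put $\mu_k=\min_{j\le k}|y_j|$ and $q=\min\{\theta,2\}$, and fix a sufficiently small constant $\mu>0$.

*Reaching the local regime.* Consider the iterations with $\mu_k>\mu$. They contain at most $1+\max\{0,\log_2(|y_1|/\mu)\}$ records, and every interpolation step follows a record. A fallback step has $\alpha_{k+1}=U_k\ge\alpha^*$ and hence $y_{k+1}\ge0$. If also $\mu_{k+1}>\mu$, then

$$U_{k+1}\le u_{k+1}\le U_k-\mu/M.$$

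This happens at most $M(U_1-\alpha^*)/\mu$ times. By (2), both $|y_1|$ and $U_1-\alpha^*$ are $O(|\alpha_1-\alpha^*|)$. So the first index $k_1$ with $\mu_{k_1}\le\mu$ is bounded by a constant.

*Staying in the local regime.* For $k\ge k_1$, apply Lemma 1.1 to a call attaining $\mu_k$. This gives

$$U_k-\alpha^*\le C\mu_k^q.\tag{8}$$

If $k\ge k_1+R-1$ and step $k$ interpolates, its nodes are records with residuals at most $\mu$ in modulus. Lemma 2.2 then gives $|\alpha_{k+1}-\alpha^*|\le C\mu_k^2$. For either kind of step,

$$|y_{k+1}|\le2M|\alpha_{k+1}-\alpha^*|\le C\mu_k^q\le\mu_k/2.$$

Hence every index from $k_1+R$ on is a record.

*The rate.* Let $\mathcal W=\{V_A,S_{A-1}\}$ if $\theta>2$, and $\mathcal W=\{(\theta)\}$ otherwise. For $k\ge k_2:=k_1+2R-1$, Lemma 2.2 or (8) yields

$$|y_{k+1}|\le C_1\max_{w\in\mathcal W}\prod_i|y_{k-i}|^{w_i},\qquad C_1\ge1.$$

Set $d_k=-\log\big(C_1^{1/(q-1)}|y_k|\big)$. Since $|w|\ge q$,

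$$d_{k+1}\ge\min_{w\in\mathcal W}\sum_iw_id_{k-i}.$$

For small $\mu$ we have $d_k\ge1$ whenever $k\ge k_1+R$. By (4) and Lemma 2.1(b), $\rho(w)\ge p(\theta)$ for each $w\in\mathcal W$. Induction gives $d_k\ge p(\theta)^{k-k_2}$. The other two bounds follow from (2) and (8). ∎

**Remark 2.4.** For $2<\theta\le3$ we have $A=1$, $R=2$ and $p(\theta)=1+\sqrt{\theta-1}$. In this range, step (3) may replace $P_k(0)$, with $U_k$ used whenever its denominator vanishes. To see this, put

$$T=\frac{y_k-y_{k-1}}{\alpha_k-\alpha_{k-1}},\qquad\kappa=\frac{1/T-1/s_k}{y_{k-1}-y_k}.$$

Then $P_k(0)=\alpha_k-y_k/s_k+\kappa y_k^2$, whereas (3) equals $\alpha_k-y_k/\big(s_k(1+\kappa Ty_k)\big)$. By (7), both $1/T$ and $1/s_k$ equal $\varphi'(0)+O(r_1)$. Hence $\kappa=O(1)$ and $T/s_k=1+O(r_1)$. The two steps differ by $O(r_0^2r_1)=O(r^{V_1})$, so Lemma 2.2 and Theorem 2.3 remain valid.

**Example 1.** Table 1 evaluates (4) and (5) to three decimals. For $2<\theta\le3$, the order equals the exact-oracle order of [11] at Hölder smoothness $\theta$. The two problems separate beyond that range: at exponent $4$ their orders are $2.547$ and $2.732$.

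*Table 1. Optimal order and the data used to attain it.*

| $\theta$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 12 |
|---|---|---|---|---|---|---|---|---|
| slopes | 1 | 1 | 1 | 1 | 2 | 2 | 2 | 3 |
| values | 1 | 2 | 3 | 4 | 4 | 5 | 6 | 9 |
| $p(\theta)$ | 2 | 2.414 | 2.547 | 2.592 | 2.732 | 2.871 | 2.877 | 2.961 |

## 3 Optimality of the convergence order

Lower bounds for exact oracles perturb the function without changing its values or slopes at earlier queries [3, 11]. We follow that scheme. As in [11], we use summable perturbations, order the past residuals by size, and realize the hard function through its conjugate. The new issue is to find the largest perturbation that can hide inside all the earlier tolerances.

- Lemma 3.1 constructs an instance together with a solver that resists a given method.
- Lemma 3.2 supplies the perturbations.
- Theorem 3.3 deduces the lower bound.

### 3.1 A resisting solver

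Let $I=[-1,1]$. For a real polynomial $h$, put $\|h\|=\max\{|h(z)|:z\in\mathbb C,\ |z|\le3\}$. For $N\ge2$, define

$$\mathcal P_N=\{G(t)=t^2+4t+h(t):\ \deg h\le N,\ \|h\|\le1\}.$$

Cauchy's estimates give $|h'|,|h''|\le1/2$ on $I$. Every $G\in\mathcal P_N$ therefore satisfies $|G|\le6$, $1\le G'\le7$ and $G''\ge3/2$ on $I$. It has a zero in $(-1/2,1/2)$.

We identify $G$ with the problem of minimizing $\xi/s$ over the compact convex set

$$\mathcal F_G=\{(\xi,s):\ \xi\le4,\ 1\le s\le7,\ st-\xi\le G(t)\text{ for all }t\in I\}.$$

A feasible point is the same thing as a line $t\mapsto st-\xi$, so a call reveals nothing beyond its residual and slope. For $s\in[1,7]$ we have $\max_I(st-G(t))\le3$. It follows that $g=G$ on $I$, and that $g$ continues affinely with slope $1$ on the left and slope $7$ on the right. These instances satisfy Assumption 1, of any fixed order, with common constants.

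Fix a method, and put $G_0(t)=t^2+4t$ and $\omega_k=1/(8k^2)$. Note that $\sum_k\omega_k<1/4$. When the method proposes $\alpha_k$, the solver acts as follows.

1. It lets $t_k$ be the point of $I$ nearest to $\alpha_k$, and forms the compact symmetric set
$$H_{k-1}=\{h:\ \deg h\le N,\ \|h\|\le1,\ |h(t_i)|\le\delta_i,\ |h'(t_i)|\le\sqrt{\delta_i}\ \text{ for all }i<k\}.$$
2. It picks $h_k\in H_{k-1}$ maximizing $|h_k(t_k)|$, with $h_k(t_k)G_{k-1}(t_k)\ge0$. It sets $G_k=G_{k-1}+\omega_kh_k$ and $r_k=|G_k(t_k)|$.
3. Given a tolerance $\delta_k\in(0,1]$, which may depend on $r_k$, it returns the line
$$\ell_k(t)=G_k(t_k)-\delta_k/2+s_k(t-t_k).$$
Here $s_k$ is $1$, $G_k'(t_k)$ or $7$, according as $\alpha_k<-1$, $\alpha_k\in I$ or $\alpha_k>1$.

For an infinite run, let $G=\lim G_k$. If the method stops after $n$ calls, treat its output as $\alpha_{n+1}$, perform steps 1 and 2 once more, and let $G=G_{n+1}$. In both cases $G\in\mathcal P_N$. Let $\alpha^*$ be its optimal ratio.

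**Lemma 3.1.** The construction has the following properties.

(a) Each $\ell_k$ belongs to $\mathcal F_G$ and has gap at most $\delta_k$ at $\alpha_k$.

(b) We have $r_k\ge\omega_k|h(t_k)|$ for all $h\in H_{k-1}$. In particular, $r_k\ge\omega_k\min\{1,\delta_1,\dots,\delta_{k-1}\}>0$.

(c) For $i<k$,
$$r_i-\delta_i/4\le r_k+7|t_k-t_i|,\qquad|t_k-t_i|\le r_k+r_i+\delta_i/4.$$

(d) We have $|\alpha_k-\alpha^*|\ge(r_k-\delta_k/4)/7$. The output of a finite run satisfies $|\alpha_{n+1}-\alpha^*|\ge r_{n+1}/7$.

*Proof.* All perturbations after stage $k$ lie in $H_k$. Together they change the value at $t_k$ by at most $\delta_k/4$ and the derivative by at most $\sqrt{\delta_k}/4$. Thus

$$g(\alpha_k)-\ell_k(\alpha_k)=G(t_k)-\ell_k(t_k)\in[\delta_k/4,\,3\delta_k/4].$$

If $\alpha_k\in I$, then for $t\in I$,

$$G(t)-\ell_k(t)\ge\tfrac14\delta_k-\tfrac14\sqrt{\delta_k}\,|t-t_k|+\tfrac34(t-t_k)^2\ge0.$$

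If $\alpha_k\notin I$, then $\ell_k\le G$ on $I$ because $1\le G'\le7$. The $\xi$-coordinate of $\ell_k$ is at most $3+\delta_k/2\le4$. This proves (a).

Part (b) follows from the choice of $h_k$; for its second claim, take $h$ constant. For (c), use $1\le G_k'\le7$ and $|G_k(t_i)-G_i(t_i)|\le\delta_i/4$. For (d), use $|\alpha_k-\alpha^*|\ge|t_k-\alpha^*|\ge|G(t_k)|/7$. ∎

### 3.2 The lower bound

In this subsection we take

$$N=\lceil\theta\rceil,\qquad z_k=r_k/8\in(0,1),\qquad\delta_k=z_k^\theta.$$

The returned residual $y_k=\ell_k(\alpha_k)$ then satisfies $|y_k|\ge r_k-\delta_k/2\ge r_k/2$. By Lemma 3.1(a), every answer obeys (2).

**Lemma 3.2.** Let $0\le2j\le\theta$ and $k\ge N+2$. Let $\zeta_0\le\zeta_1\le\cdots$ be the numbers $z_1,\dots,z_{k-1}$ in increasing order. Then

$$z_k\ge c\,\omega_k\min\{\zeta^{V_j},\zeta^{S_j}\},$$

where $c>0$ depends only on $\theta$.

*Proof.* Since $\zeta^{V_j}\le\zeta_0$, we may assume that $z_k<\zeta_0/2$. Let $\tau_i$ be the node belonging to $\zeta_i$. Lemma 3.1(c) gives

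$$|t_k-\tau_i|\ge\zeta_i/2,\qquad|\tau_i-\tau_l|\le17\max\{\zeta_i,\zeta_l\}.\tag{9}$$

Put $Q=\lfloor\theta\rfloor-j$. Let $\nu_i=2$ for $i<j$ and $\nu_i=1$ for $j\le i<Q$, so that $V_j=(\nu,\theta-\lfloor\theta\rfloor)$. Define

$$\lambda=\frac{\min\{\zeta^{V_j},\zeta^{S_j}\}}{\zeta^\nu},\qquad h(t)=\lambda\prod_{i<Q}(t-\tau_i)^{\nu_i},\qquad\Phi(z)=\lambda\prod_{i<Q}\max\{z,\zeta_i\}^{\nu_i}.$$

We have $\lambda\le\zeta_Q^{\theta-\lfloor\theta\rfloor}\le1$, $\deg h=\lfloor\theta\rfloor$ and $\|h\|\le4^N$. With $C_0=N17^N$, (9) and the product rule give, at every earlier node,

$$|h(\tau_l)|\le C_0\Phi(\zeta_l),\qquad|h'(\tau_l)|\le C_0\Phi(\zeta_l)/\zeta_l.$$

We check that $h/C_0\in H_{k-1}$.

*Values.* If $l<Q$, then $h(\tau_l)=0$. If $l\ge Q$, then $\Phi(\zeta_l)=\lambda\zeta_l^{\lfloor\theta\rfloor}\le\zeta_l^\theta$.

*Slopes.* If $l<j$, then $h'(\tau_l)=0$. For the other nodes, observe that $\Phi(1)=\lambda\le1$. Moreover, $\lambda\zeta^\nu\le\zeta^{S_j}$ gives

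$$\Phi(\zeta_j)=\lambda\zeta^\nu\frac{\zeta_j^{2j}}{\prod_{i<j}\zeta_i^2}\le\zeta_j^{1+\theta/2}.$$

The function $\log\Phi$ is convex in $\log z$. The two endpoint bounds therefore imply $\Phi(z)\le z^{1+\theta/2}$ throughout $[\zeta_j,1]$. Hence $|h'(\tau_l)|\le C_0\zeta_l^{\theta/2}$ for $l\ge j$.

Finally, (9) gives $|h(t_k)|\ge2^{-N}\lambda\zeta^\nu$. Apply Lemma 3.1(b). ∎

**Theorem 3.3.** For every $\theta>1$ there is a constant $C$ with the following property. For every method there are an instance in $\mathcal P_{\lceil\theta\rceil}$ and answers obeying (2) such that

$$|\alpha_k-\alpha^*|\ge\exp\big(-C\,p(\theta)^k\big)\qquad\text{for all }k\ge1.$$

*Proof.* Put $d_k=\log(1/z_k)$. At stage $k$, let $d_{(0)}\ge d_{(1)}\ge\cdots$ be the earlier values in decreasing order. Let $\mathcal W$ be either $\{(\theta)\}$ or $\{V_j,S_j\}$ with $0\le2j\le\theta$. Lemma 3.1(b) in the first case, and Lemma 3.2 in the second, give

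$$d_k\le\max_{w\in\mathcal W}\sum_iw_id_{(i)}+C_1+2\log k\qquad(k\ge N+2).\tag{10}$$

Set $q=\max_{w\in\mathcal W}\rho(w)$. Since $|w|>1$, there is $k_0\ge N+2$ such that

$$|w|(k-1-N)-k\ge C_1+2\log k\qquad(k\ge k_0,\ w\in\mathcal W).$$

By Lemma 3.1(b), the values $d_k$ with $k<k_0$ are bounded in terms of $\theta$. Choose $B$ so that $e_k=Bq^k-k$ is increasing and $d_k\le e_k$ for $k<k_0$.

Suppose that $k\ge k_0$ and that $d_i\le e_i$ for all $i<k$. Then $d_{(i)}\le e_{k-1-i}$. Since $w_i=0$ for $i>N$, (10) yields

$$d_k\le Bq^k-\min_{w\in\mathcal W}|w|\,(k-1-N)+C_1+2\log k\le e_k.$$

Thus $d_k=O(q^k)$ for each choice of $\mathcal W$, on the same instance.

For $\theta\le2$, take $\mathcal W=\{(\theta)\}$. For $\theta>2$, the choice $j=a$ gives $q=\max\{v_a,\sigma_a\}$. The choice $j=a+1$ gives $q=v_{a+1}$, by Lemma 2.1(a). Hence $d_k=O(p(\theta)^k)$, and Lemma 3.1(d) gives $|\alpha_k-\alpha^*|\ge z_k$. ∎

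## 4 Total work

We now drop rule (2). The method chooses a tolerance $\delta_k\in(0,1]$ for each call, and the solver may return any point with gap at most $\delta_k$. The *precision* of the call is $b_k=\log(1/\delta_k)$. For a fixed $\beta>0$, the *work* of a run is

$$\sum_k\big(1+b_k^\beta\big).$$

The case $\beta=1$ models a linearly convergent inner solver that is restarted at each call. We write $D=\log(1/\varepsilon)$, where $\varepsilon$ is the target accuracy. Asymptotic statements refer to $\varepsilon\to0$.

### 4.1 A lower bound for all methods

Read backwards, Newton's method with precision doubling uses the precisions $D,D/2,D/4,\dots$ (see [2]). We show that, in the worst case, every method must match each partial sum of this sequence up to a logarithmic loss. We use the solver of Section 3.1 with $N=2$ and the tolerances requested by the method.

**Lemma 4.1.** Let $k\ge2$. Let $\delta'\le\delta''\le\delta'''$ be the three smallest of $\delta_1,\dots,\delta_{k-1},1,1$, and choose $i<k$ with $\delta_i=\delta'$. At least one of the following holds:

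$$\text{(i) }\ \delta''\delta'''\le\delta',\qquad\text{(ii) }\ r_k\ge\frac{\omega_k\delta''}{32},\qquad\text{(iii) }\ r_k\ge\frac{\omega_kr_i\sqrt{\delta'}}{226}.$$

*Proof.* Suppose that (i) fails, and put $\kappa=\sqrt{\delta'}$. Then $\delta'''>\kappa$. Let $\tau$ be the node of an earlier call, other than call $i$, with tolerance $\delta''$. If $k=2$, take $\tau=t_i$. Put $\Delta=|\tau-t_i|$ and $X=|t_k-t_i|$.

*Case 1: $\Delta\le\max\{2X,\delta''/\kappa\}$.* Take

$$h(t)=\tfrac14\min\{\kappa,\delta''/\Delta\}\,(t-t_i),$$

with $\delta''/0=\infty$. Then $\|h\|\le\kappa\le\delta'''$, $|h'|\le\kappa$, $h(t_i)=0$ and $|h(\tau)|\le\delta''$. Thus $h\in H_{k-1}$, and $|h(t_k)|\ge\min\{\kappa X,\delta''\}/8$.

*Case 2: $\Delta>\max\{2X,\delta''/\kappa\}$.* Take

$$h(t)=\frac\kappa{16\Delta}(t-t_i)(t-\tau).$$

Then $\|h\|\le\kappa/\Delta<\delta'/\delta''<\delta'''$. At $t_i$ and $\tau$, the value vanishes and the derivative has modulus $\kappa/16$. At all other earlier nodes, both are at most $\delta'''$ in modulus. Thus $h\in H_{k-1}$. Since $|t_k-\tau|\ge\Delta/2$, we have $|h(t_k)|\ge\kappa X/32$.

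In both cases Lemma 3.1(b) gives $r_k\ge\omega_k\min\{\kappa X,\delta''\}/32$. If (ii) fails, then $X\le32r_k/(\omega_k\kappa)$. Using also $\delta'\le r_k/\omega_k$ and Lemma 3.1(c), we obtain

$$r_i\le\delta'/4+r_k+7X\le\frac{226\,r_k}{\omega_k\kappa},$$

which is (iii). ∎

**Theorem 4.2.** For every method there are an instance in $\mathcal P_2$ and admissible answers with the following property. If the method stops after $n$ calls with output $\hat\alpha$, then for every $j\ge1$,

$$b_{(1)}+\dots+b_{(j)}\ge(2-2^{1-j})\log\frac1{|\hat\alpha-\alpha^*|}-Cj\log(n+2).$$

Here $b_{(1)}\ge b_{(2)}\ge\cdots$ are the precisions used, padded with zeros, and $C$ is an absolute constant.

*Proof.* Put $d_k=\log(1/r_k)$, $E=\log(226/\omega_{n+1})$ and $\pi_j=2-2^{1-j}$. Let $B_j(k)$ be the sum of the $j$ largest precisions used before stage $k$. We prove by induction on $j$ that

$$\pi_jd_k\le B_j(k)+2jE\qquad(1\le k\le n+1).\tag{11}$$

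Lemma 3.1(b) gives $d_k\le B_1(k)+E$. This settles the cases $j=1$ and $k=1$.

Let $j,k\ge2$. Let $b'\ge b''\ge b'''$ be the precisions corresponding to the tolerances in Lemma 4.1, so that $d_k\le b'+E$. We consider its three alternatives.

- In case (i), $b''+b'''\ge b'$. Hence $B_2(k)\ge3b'/2$ and $B_3(k)\ge2b'$. Thus $B_j(k)\ge\pi_jb'\ge\pi_j(d_k-E)$.
- In case (ii), $d_k\le b''+E$. Thus $B_j(k)\ge2b''\ge\pi_j(d_k-E)$.
- In case (iii), $d_k\le d_i+b'/2+E$. Since $\pi_j=\pi_{j-1}+2^{1-j}$,
$$\pi_jd_k\le\pi_{j-1}(d_i+b'/2+E)+2^{1-j}(b'+E)\le\pi_{j-1}d_i+b'+2E.$$
Now apply the induction hypothesis at stage $i$, and use $B_{j-1}(i)+b_i\le B_j(k)$ with $b_i=b'$.

This proves (11). Take $k=n+1$ and apply Lemma 3.1(d). ∎

**Corollary 4.3.** Let $\beta\ge1$. Suppose that a method stops with $|\hat\alpha-\alpha^*|\le\varepsilon$ on every instance in $\mathcal P_2$, for all admissible answers. Then its worst-case work is at least

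$$\frac{D^\beta}{1-2^{-\beta}}-O\big(D^{\beta-1}\log^2D\big).$$

*Proof.* Consider the run in Theorem 4.2. If $n\ge2D^\beta$, the unit charges already give the bound. Otherwise put $J=\lceil\log_2D\rceil$ and $x_j=2^{1-j}D$. The theorem gives

$$\sum_{i\le j}(b_{(i)}-x_i)\ge-C\log^2D\qquad(j\le J).$$

By convexity, $b_{(j)}^\beta\ge x_j^\beta+\beta x_j^{\beta-1}(b_{(j)}-x_j)$. The coefficients $\beta x_j^{\beta-1}$ are nonincreasing, so summation by parts yields

$$\sum_{j\le J}b_{(j)}^\beta\ge\sum_{j\le J}x_j^\beta-C\beta D^{\beta-1}\log^2D.$$

The sum on the right is at least $(D^\beta-1)/(1-2^{-\beta})$. ∎

### 4.2 A matching method

Almost all the work is spent in the last few calls. We can therefore accelerate at first and finish with classical steps. Put

$$W=(\log D)^{2/\beta},\qquad\gamma=e^{-D/W},\qquad J=\lceil\log_2(2W)\rceil.$$

> **Algorithm 4.1.** Fix $\theta\ge2$.
>
> *Phase 1.* Run Algorithm 2.1 with the constant tolerance $\gamma^\theta$ in place of (2). Stop at the first parameter whose residual satisfies $|y|<\gamma$.
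>
> *Phase 2.* For $j=J-1,\dots,0$, make a call at the current parameter with tolerance $\exp(-2^{-j}D)/D$, and replace the parameter by the returned ratio. Output the last returned point.

**Theorem 4.4.** Let $\beta>0$ and $\theta\ge2$, and let Assumption 1 hold with $N=\lceil\theta\rceil$. For all sufficiently small $\varepsilon$, Algorithm 4.1 returns a feasible point with ratio at most $\alpha^*+\varepsilon$. It makes at most $\log_{p(\theta)}D+O(\log\log D)$ calls, and its work is at most

$$(1+o(1))\frac{D^\beta}{1-2^{-\beta}}.$$

*Proof.* For large $D$, every answer in Phase 1 except the last obeys (2). Such a sequence can be continued with exact answers, so Theorem 2.3 bounds the length of the phase by $\log_{p(\theta)}D+O(1)$. Its work is

$$O(\log D)\big(1+(\theta D/W)^\beta\big)=o(D^\beta).$$

Its final parameter lies within $2\gamma/m$ of $\alpha^*$.

Put $\varepsilon_j=\exp(-2^{-j}D)$. Then $\sqrt\gamma\le\varepsilon_J\le\gamma^{1/4}$. Thus Phase 2 starts with error at most $\varepsilon_J/(2K)$, within the range of Lemma 1.1. If the current error is at most $\varepsilon_{j+1}/(2K)$ and $D\ge4K^2$, the next error is at most

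$$K\left(\frac{\varepsilon_j}D+\frac{\varepsilon_j}{4K^2}\right)\le\frac{\varepsilon_j}{2K}.$$

The final ratio is therefore within $\varepsilon_0=\varepsilon$ of $\alpha^*$. Phase 2 makes $J=O(\log\log D)$ calls. Their precisions are $(1+o(1))2^{-j}D$, uniformly in $j<J$, and summing their $\beta$-th powers completes the proof. ∎

These bounds are uniform over $\mathcal P_2$, so they match Corollary 4.3 for $\beta\ge1$. With $\theta=2$, the algorithm uses only classical Dinkelbach steps. With large $\theta$, it has the same leading work and its number of calls approaches $\log_3D$ in ratio.

### 4.3 Sublinear cost

**Theorem 4.5.** Let $0<\beta<1$.

(a) Consider the classical iteration $\alpha_{k+1}=U_k$ on the instance $G(t)=t^2+4t$, started at $\alpha_1=1$. For any choice of tolerances, its worst-case work to reach $U_k-\alpha^*\le\varepsilon$ is at least $(1-o(1))D^\beta/(1-2^{-\beta})$.

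(b) Let Assumption 1 hold with $N=3$, and let $2<\theta\le3$ and $2<q<1+\sqrt{\theta-1}$. For all sufficiently small $\varepsilon$, a feasible point with ratio at most $\alpha^*+\varepsilon$ can be found with work at most

$$\left(1+\frac{(\theta/2)^\beta}{q^\beta-1}+o(1)\right)D^\beta.$$

For suitable $\theta$ and $q$, this leading constant is smaller than $1/(1-2^{-\beta})$.

*Proof.* (a) Here $\alpha^*=0$. Let the solver return the tangent at $\alpha_k$, lowered by $\delta_k$. All parameters stay in $[0,1]$, and

$$u_k=\frac{\alpha_k^2+\delta_k}{2\alpha_k+4}\ge\frac{\alpha_k^2+\delta_k}6.$$

Put $\varepsilon_j=6(\varepsilon/6)^{2^{-j}}$, and let $k_j$ be the first call with $u_{k_j}\le\varepsilon_j$. Then $\delta_{k_j}\le6\varepsilon_j$ and $\alpha_{k_j}\le\sqrt{6\varepsilon_j}=\varepsilon_{j+1}$. When $\varepsilon_{j+1}<1$, this forces $k_{j+1}<k_j$. For each fixed $J$ and small $\varepsilon$, the work is therefore at least $\sum_{j<J}(2^{-j}D-\log36)^\beta$. Divide by $D^\beta$, let $\varepsilon\to0$, and then let $J\to\infty$.

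(b) Put $D'=D/2+\log D$ and $\varepsilon_j=\exp(-q^{-j}D')$. Let $J$ be the least integer with $q^{J-1}\ge2W$. Then $\varepsilon_{J-1}\ge\sqrt\gamma$ and $\varepsilon_J\to0$. Run Phase 1 of Algorithm 4.1, and let $\hat\alpha_J=\hat\alpha_{J-1}$ be its final parameter.

For $j=J,\dots,1$, make a call at $\hat\alpha_j+\varepsilon_j$ with tolerance $\varepsilon_j^\theta$. If $j<J$, let $\hat\alpha_{j-1}$ be the value at zero of the interpolant (6) for the last two calls, with $A=1$ and $R=2$.

We claim that $|\hat\alpha_j-\alpha^*|\le\varepsilon_j/2$ for all $j$. For small $\varepsilon$ this holds at $J$ and $J-1$. Whenever it holds at $j$, the corresponding residual lies in $[m\varepsilon_j/4,\,3M\varepsilon_j/2]$. If it holds at both $j$ and $j+1$, Lemma 2.2 applies with $\Lambda=(4/m)^\theta$ and gives

$$|\hat\alpha_{j-1}-\alpha^*|\le C\max\big\{\varepsilon_j^{2+(\theta-2)/q},\ \varepsilon_j^{1+\theta/2}\big\}.$$

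Both exponents exceed $q$. The right side is thus at most $\varepsilon_j^q/2=\varepsilon_{j-1}/2$, which proves the claim.

In particular, $|\hat\alpha_0-\alpha^*|\le\sqrt\varepsilon/D$. By Lemma 1.1, one more call at $\hat\alpha_0$ with tolerance $\varepsilon/D$ returns the required point. The work is at most

$$o(D^\beta)+\sum_{j\ge1}(\theta q^{-j}D')^\beta+(D+\log D)^\beta,$$

which gives the stated bound.

Finally, consider $\Gamma(q)=(\theta/2)^\beta/(q^\beta-1)$ along the boundary curve $\theta=1+(q-1)^2$. We have $1+\Gamma(2)=1/(1-2^{-\beta})$ and

$$(\log\Gamma)'(2)=\beta\,\frac{2^{\beta-1}-1}{2^\beta-1}<0.$$

So $q$ slightly above $2$, with $\theta$ slightly above $1+(q-1)^2$, gives a strictly smaller constant. ∎

**Example 2.** For $\beta=1$, the optimal work is $(2+o(1))\log(1/\varepsilon)$, and no use of past calls improves the factor $2$. For $\beta=1/2$, the classical constant is $3.414$. Taking $\theta=3$ and $q\uparrow1+\sqrt2$ in Theorem 4.5 gives constants approaching $3.212$.

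## 5 Conclusion

The accuracy of the subproblem solves determines how far the Dinkelbach method can be accelerated. With forcing exponent $\theta$, the optimal deterministic order is $p(\theta)$. It is attained by keeping about $\theta/4$ slopes and $3\theta/4$ values. When a call costs a power $\beta$ of its precision, acceleration improves the leading term of the total work exactly when $\beta<1$.

Two problems remain open.

1. What is the optimal work constant for $0<\beta<1$? Theorem 4.5 gives only an upper bound.
2. What is the optimal work for concrete inner solvers that are warm-started? Our cost model charges each call separately and does not cover them.

## References

[1] A. Y. Aravkin, J. V. Burke, D. Drusvyatskiy, M. P. Friedlander, S. Roy. Level-set methods for convex optimization. arXiv:1602.01506.

[2] R. P. Brent. The complexity of multiple-precision arithmetic. In *The Complexity of Computational Problem Solving*, University of Queensland Press, 1976, 126–165. arXiv:1004.3608.

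[3] R. P. Brent, S. Winograd, P. Wolfe. Optimal iterative processes for root-finding. *Numer. Math.* 20 (1973), 327–341.

[4] H. Chen, C. Zheng, Y. Xia. Accelerated Dinkelbach method. arXiv:2510.26257.

[5] D. Dadush, Z. K. Koh, B. Natura, L. A. Végh. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634.

[6] R. S. Dembo, S. C. Eisenstat, T. Steihaug. Inexact Newton methods. *SIAM J. Numer. Anal.* 19 (1982), 400–408.

[7] W. Dinkelbach. On nonlinear fractional programming. *Management Sci.* 13 (1967), 492–498.

[8] G. Fernández-Torres. A novel geometric modification to the Newton-secant method to achieve convergence of order $1+\sqrt2$ and its dynamics. *Modelling and Simulation in Engineering* (2015).

[9] S. Schaible. Fractional programming. II, On Dinkelbach's algorithm. *Management Sci.* 22 (1976), 868–873.

[10] J. F. Traub. *Iterative Methods for the Solution of Equations.* Prentice-Hall, 1964.

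[11] J. Wang, H. Chen, Y. Xia. Minimax-optimal root finding for monotone concave functions. arXiv:2612.46638.
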